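\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[textwidth=480pt,textheight=620pt]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}
\title{Proportional or Equal Surplus Division in TU-Games\\ via Composition Axioms: A Sharp Threshold at Exponent One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In TU-games, composition up and composition down can be imposed for arbitrary reference worths of the grand coalition. We ask what the two axioms imply together, for a fixed player set and without linearity. We consider efficient and continuous solutions, on games whose stand-alone worths have a nonzero sum, that satisfy both axioms, equal treatment of equals, and the strong inessential-game property. Suppose that such a solution is scale invariant, and that the shares in which it divides revisions of the grand coalition worth are H\"older continuous in the game, uniformly over bounded revisions. If the exponent exceeds $1/2$, the solution is the proportional division value or the CIS value. With three or more players the threshold is sharp: at exponent $1/2$ there are infinitely many other solutions, under which payoffs can move along twisted cubics. With two players no H\"older condition is needed. Without equal treatment, the continuously differentiable scale-invariant solutions correspond exactly to the continuously differentiable retractions of a hyperplane that have affine fibers.
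\end{abstract}

\section{Introduction}

The worth of the grand coalition is often revised after payoffs have been computed. Composition axioms require that correcting the provisional payoffs give the same result as starting again. \citet{fknt2025} bring these axioms from bankruptcy problems to cooperative games with transferable utility (TU-games). Their formulation has a feature with no counterpart in bankruptcy: the provisional worth may be any real number, above or below the actual worth and of either sign. They characterize the proportional division value by either composition axiom together with three further conditions. One of these, grand-coalition normalization, already prescribes proportional shares for a revision of one particular size. To show that it is needed, they point out that the Center of the Imputation Set (CIS) value, which divides the surplus equally, also satisfies both composition axioms.

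In this paper, we ask whether there is a third solution. We remove the normalization, impose both composition axioms, and require that neither the names of the players nor the scale of the game matter. We also maintain efficiency, continuity, and the strong inessential-game property. None of these requirements prescribes shares in a game in which the players differ and there is a surplus. The answer depends on how sensitive the solution may be to errors in the game, and we determine the critical degree of sensitivity.

We obtain three groups of results. First, we prove a dichotomy that does not use scale invariance. Under the other requirements, a solution either divides every revision equally, and is then the CIS value, or pays zero to everyone whenever the grand coalition is worth zero (Theorem~\ref{thm:dichotomy}). The proof compares positive and negative worths, so it relies on the unrestricted form of the axioms.

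Second, we introduce \emph{$\theta$-stability}. It says that an error of size $\varepsilon$ in the game misallocates at most a fraction of order $\varepsilon^\theta$ of any revision. For each $\theta>1/2$, adding this axiom to our requirements leaves exactly the proportional division value and the CIS value. So does adding continuous differentiability, and with two players nothing needs to be added (Theorem~\ref{thm:main}). With three or more players, the conclusion fails at $\theta=1/2$ (Theorem~\ref{thm:cubic}). Thus a third solution exists, but every such solution has a singularity at least as strong as a square root. In bankruptcy problems there is no such threshold, since any modulus of continuity of the shares singles out the proportional rule among scale-invariant rules satisfying both composition axioms (Theorem~\ref{thm:bank}).

Finally, we drop equal treatment and find all continuously differentiable solutions that satisfy the other requirements. Each is given by a partition of the normalized stand-alone vectors into affine subspaces, with one vector of shares chosen in each subspace (Theorem~\ref{thm:fiber}). Proportional division corresponds to the finest partition and the CIS value to the coarsest.

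The closest result for TU-games is due to \citet{fknt2026}. They determine which efficient, linear, and symmetric values satisfy the composition axioms. Linearity excludes proportional division, and it assumes that payoffs are affine in the grand coalition worth, which is the main thing that we have to prove. For surplus sharing, \citet{moulin1987} characterizes the pair of equal and proportional sharing by any three of separability, no advantageous reallocation, additivity, and path independence. Of these four, we use only axioms of the last kind.

In bankruptcy problems, \citet{moulin2000} characterizes the rules that satisfy both composition axioms, scale invariance, and variable-population consistency; see also \citet{thomson2013}. \citet{schlegel2026} removes scale invariance from that result and keeps bilateral consistency. Consistency determines a rule by its two-agent problems. We have no axiom of this type, and the threshold appears only with three or more players. For a fixed population, \citet{chambers2006} describes the rules satisfying both composition axioms as \emph{difference rules}, whose paths are translated arcs of a family of curves. We borrow this description. Our contribution is to determine when such curves must be straight, and to construct a scale-invariant and anonymous family in which they are not.

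Section~\ref{sec:model} gives the model, and Section~\ref{sec:paths} proves the dichotomy. Section~\ref{sec:stability} contains the characterization, its sharpness, and the comparison with bankruptcy problems. Section~\ref{sec:asymmetric} dispenses with equal treatment. Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

The player set $N=\{1,\dots,n\}$, with $n\ge2$, is fixed. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^N$, put $s(x):=\sum_{k\in N}x_k$. Let $c(v):=(v(\{i\}))_{i\in N}$ be the vector of stand-alone worths, and let $\sigma(v):=s(c(v))$. As in \citet{fknt2025}, the domain is $\mathcal V:=\{v:\sigma(v)\ne0\}$, and a solution is a map $\varphi:\mathcal V\to\mathbb R^N$. All norms are Euclidean. We write
\[
A:=\{z\in\mathbb R^N:s(z)=1\},\qquad H:=\{x\in\mathbb R^N:s(x)=0\},\qquad e:=(1/n,\dots,1/n).
\]
The proportional division value and the CIS value \citep{df1991} are
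\[
P(v):=\frac{v(N)}{\sigma(v)}\,c(v),\qquad CIS(v):=c(v)+\bigl(v(N)-\sigma(v)\bigr)e.
\]

We use three constructions. The game $v^t$ is $v$ with the worth of $N$ replaced by $t\in\mathbb R$. The game $v-x$ assigns $v(S)-\sum_{k\in S}x_k$ to each $S$. The game $[x,t]$ assigns $\sum_{k\in S}x_k$ to each $S\ne N$ and $t$ to $N$. The next three axioms are those of \citet{fknt2025}.

\medskip\noindent\textbf{Composition Up}: For each $v\in\mathcal V$ and $\alpha\in\mathbb R$, if $x=\varphi(v^\alpha)$ and $s(x)\neq\sigma(v)$, then $\varphi(v)=x+\varphi(v-x)$.

\medskip\noindent\textbf{Composition Down}: For each $v\in\mathcal V$ and $\alpha\in\mathbb R$, if $x=\varphi(v^\alpha)$ and $s(x)\neq0$, then $\varphi(v)=\varphi([x,v(N)])$.

\medskip\noindent\textbf{Strong Inessential-Game Property}: For each $v\in\mathcal V$ with $v(N)=\sigma(v)$, $\varphi(v)=c(v)$.

\medskip
The weaker \emph{inessential-game property} asks this only of the additive games $[c,s(c)]\in\mathcal V$. The following axioms are standard.

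\medskip\noindent\textbf{Efficiency}: For each $v\in\mathcal V$, $s(\varphi(v))=v(N)$.

\medskip\noindent\textbf{Equal Treatment of Equals}: For each $v\in\mathcal V$ and $i,j\in N$, if $v(S\cup\{i\})=v(S\cup\{j\})$ for each $S\subseteq N\setminus\{i,j\}$, then $\varphi_i(v)=\varphi_j(v)$.

\medskip\noindent\textbf{Scale Invariance}: For each $v\in\mathcal V$ and $\lambda>0$, $\varphi(\lambda v)=\lambda\varphi(v)$.

\medskip
A solution is \emph{anonymous} if permuting the players permutes the payoffs accordingly. This implies equal treatment of equals. We call a solution \textbf{admissible} if it is continuous on $\mathcal V$ and satisfies efficiency, the inessential-game property, composition up, and composition down.

\section{Payoff Paths and a Dichotomy}\label{sec:paths}

A \emph{path} of $\varphi$ is a map $\gamma:\mathbb R\to\mathbb R^N$ of the form $\gamma(t)=\varphi(v^t)$ with $v\in\mathcal V$. Under efficiency, $s(\gamma(t))=t$. The next two lemmas adapt the description of \citet{chambers2006} to the unrestricted axioms.

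\begin{lemma}\label{lem:paths}
Let $\varphi$ be admissible.
\begin{enumerate}
\item[(a)] Each $c$ with $s(c)\ne0$ lies on exactly one path, namely $t\mapsto\varphi([c,t])$.
\item[(b)] If $\gamma$ is a path and $a\in\mathbb R$, then $t\mapsto\gamma(a+t)-\gamma(a)$ is a path.
\item[(c)] If $\varphi$ is scale invariant, $\gamma$ is a path, and $h>0$, then $t\mapsto\gamma(ht)/h$ is a path.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The stated path contains $c$ by the inessential-game property. If $\varphi(v^\alpha)=c$, then composition down applied to $v^t$ gives $\varphi(v^t)=\varphi([c,t])$ for each $t$.

(b) Choose $b\notin\{0,a\}$ and put $c=\gamma(b)$. By (a), $\gamma(t)=\varphi([c,t])$ for each $t$. Composition up, applied to $[c,a+t]$ with reference worth $a$, gives
\[
\gamma(a+t)-\gamma(a)=\varphi([c-\gamma(a),t]).
\]
The right-hand side is a path because $s(c-\gamma(a))=b-a\ne0$.

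(c) If $\gamma(t)=\varphi(v^t)$, then $\gamma(ht)/h=\varphi((v/h)^t)$.
\end{proof}

In particular, two paths that agree at some $t\ne0$ coincide. For $z\in A$, we denote the path through $z$ by $\gamma^z$. Every path has this form, and $\gamma^z(t)=\varphi([z,t])$ is continuous in $(z,t)$.

\begin{lemma}\label{lem:converse}
Let $\Gamma$ be a family of maps $\gamma:\mathbb R\to\mathbb R^N$ with $s(\gamma(t))=t$. Suppose that each $c$ with $s(c)\neq0$ lies on exactly one member, and that $\Gamma$ is closed under the operation in Lemma~\ref{lem:paths}(b). Define $\varphi(v):=\gamma(v(N))$, where $\gamma$ is the member through $c(v)$. Then $\varphi$ satisfies efficiency, the strong inessential-game property, and both composition axioms. If $\Gamma$ is also closed under the operation in Lemma~\ref{lem:paths}(c), then $\varphi$ is scale invariant.
\end{lemma}

\begin{proof}
Let $\gamma$ pass through $c(v)$, so that $\gamma(\sigma(v))=c(v)$. The first two properties are immediate. Put $x=\gamma(\alpha)$. If $\alpha\ne0$, the member through $x$ is $\gamma$, which gives composition down. If $\alpha\ne\sigma(v)$, the member through $c(v)-x$ is $t\mapsto\gamma(\alpha+t)-x$. Evaluating it at $v(N)-\alpha$ gives composition up. For the last statement, the member through $\lambda c(v)$ is $t\mapsto\lambda\gamma(t/\lambda)$.
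\end{proof}

The lines $t\mapsto tz$, $z\in A$, generate $P$, and the lines $t\mapsto x+te$, $x\in H$, generate the CIS value. Each of these values satisfies one of the next two axioms. The first is called equal surplus increment by \citet{sk2026}.

\medskip\noindent\textbf{Equal Increments}: For each $v\in\mathcal V$ and $t\in\mathbb R$, $\varphi(v^t)=\varphi(v^0)+te$.

\medskip\noindent\textbf{Zero-Worth Property}: For each $v\in\mathcal V$, $\varphi(v^0)=0$.

\begin{theorem}\label{thm:dichotomy}
An admissible solution satisfying \emph{equal treatment of equals} satisfies exactly one of \emph{equal increments} and the \emph{zero-worth property}. If it also satisfies the \emph{strong inessential-game property}, then in the first case it is the CIS value.
\end{theorem}

\begin{proof}
Write $i\sim j$ if $\gamma_i(0)=\gamma_j(0)$ for each path $\gamma$. Write $i\approx j$ if $\gamma_i-\gamma_j$ is constant for each path $\gamma$. Both are equivalence relations.

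\begin{claim}\label{cl:pair}
For each pair $i\ne j$, we have $i\sim j$ or $i\approx j$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:pair}.}
Put $g^z=\gamma^z_i-\gamma^z_j$. If $c_i=c_j$, then $i$ and $j$ are symmetric in every game $[c,t]$. By Lemma~\ref{lem:paths}(a) and equal treatment of equals,
\begin{equation}\label{eq:zero}
g^z(t)=0\ \text{for some }t\ne0\quad\Rightarrow\quad g^z\equiv0.
\end{equation}
Hence the continuous function $z\mapsto g^z(-1)$ vanishes exactly when $z_i=z_j$, and it has a constant sign on each of the convex sets $\{z\in A:z_i>z_j\}$ and $\{z\in A:z_i<z_j\}$. It takes both signs, because every $c$ with $s(c)=-1$ lies on a path. So the product $g^z(1)g^z(-1)$ has one and the same sign for all $z$ with $z_i\ne z_j$.

If this sign is negative, each such $g^z$ has a zero, which must be at $t=0$ by \eqref{eq:zero}. Thus $i\sim j$.

Suppose that the sign is positive and that some $g^z$ is not constant. If $g^z(a)=g^z(b)$ with $a\ne b$, then \eqref{eq:zero}, applied to the path $\gamma^z(a+\cdot)-\gamma^z(a)$, makes $g^z$ constant. So $g^z$ is injective, and hence strictly monotone. Then $g^z-g^z(0)$ has opposite signs at $1$ and $-1$. But this function is the difference of coordinates $i$ and $j$ of the path $\gamma^z-\gamma^z(0)$, a contradiction. Thus $i\approx j$.
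\hfill$\blacksquare$

\medskip
If $\sim$ has a single class, efficiency gives the zero-worth property. Otherwise, players in different $\sim$-classes are related by $\approx$. Two players in the same $\sim$-class are both related by $\approx$ to a player outside it, and hence to each other. So $\approx$ has a single class, and efficiency gives equal increments.

The two properties together would give $\varphi(v)=v(N)e$, contrary to the inessential-game property. Finally, equal increments and $\varphi(v^{\sigma(v)})=c(v)$ give $\varphi=CIS$.
\end{proof}

\section{A Stability Axiom}\label{sec:stability}

\subsection{Characterizations}

When the grand coalition worth is revised from $\alpha$ to $\beta>\alpha$, the players receive the revision in the \emph{shares}
\[
m(v;\alpha,\beta):=\frac{\varphi(v^\beta)-\varphi(v^\alpha)}{\beta-\alpha}.
\]
Our next axiom limits the effect on these shares of an error in the worths of the other coalitions. It does not presuppose differentiability. Let $\theta>0$.

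\medskip\noindent\textbf{$\theta$-Stability}: For each $v\in\mathcal V$ and $T>0$, there are $C,\eta>0$ such that
\[
\|m(w;\alpha,\beta)-m(v;\alpha,\beta)\|\le C\|w-v\|^\theta
\]
whenever $w\in\mathcal V$, $\|w-v\|<\eta$, and $-T\le\alpha<\beta\le T$.

\medskip
For comparison, we also consider the requirement that gains and costs be treated alike. It plays the role that self-duality plays in \citet{young1988}.

\medskip\noindent\textbf{Sign Symmetry}: For each $v\in\mathcal V$, $\varphi(-v)=-\varphi(v)$.

\begin{theorem}\label{thm:main}
Let $\varphi$ be admissible and satisfy \emph{equal treatment of equals} and the \emph{strong inessential-game property}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\varphi=P$ or $\varphi=CIS$.
\item[(ii)] $\varphi$ is \emph{scale invariant} and \emph{$\theta$-stable} for some $\theta>1/2$.
\item[(iii)] $\varphi$ is \emph{scale invariant} and continuously differentiable.
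\item[(iv)] $\varphi$ is \emph{sign symmetric}.
\end{enumerate}
If $n=2$, they are also equivalent to \emph{scale invariance} alone.
\end{theorem}

The main step is to show that paths are straight. Claim~\ref{cl:tangent} shows that every tangent vector of a path is the direction of some straight path. If some direction does not belong to a straight path, we can therefore find a ball that all tangent vectors avoid and whose boundary contains the direction of a straight path. A point at depth $\varepsilon$ in this ball is the average of the tangent vectors of its own path. Claim~\ref{cl:root} shows that these vectors must then spread over a distance of order $\sqrt\varepsilon$. Claims~\ref{cl:smooth}--\ref{cl:two} treat the other hypotheses.

\begin{proof}
Both $P$ and the CIS value are smooth, scale invariant, and sign symmetric. Their shares are $c(v)/\sigma(v)$ and $e$, so both are $1$-stable. Hence (i) implies the other statements.

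For the converses, we prove five claims that hold for every admissible solution. Define
\[
K:=\{p\in A:\gamma^p(t)=tp\text{ for each }t\in\mathbb R\}.
\]
This set is closed by continuity. For a path $\gamma$, $a\in\mathbb R$, and $h>0$, put $M(a,h):=(\gamma(a+h)-\gamma(a))/h\in A$. Under scale invariance, Lemma~\ref{lem:paths} gives
\begin{equation}\label{eq:zoom}
\gamma^{M(a,h)}(t)=\frac{\gamma(a+ht)-\gamma(a)}{h}\qquad\text{for each }t\in\mathbb R,
\end{equation}
since both sides are paths and they agree at $t=1$.

\begin{claim}\label{cl:tangent}
Let $\varphi$ be scale invariant. If a path $\gamma$ is differentiable at $a$, then $\gamma'(a)\in K$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:tangent}.}
Let $h\downarrow0$ in \eqref{eq:zoom}. By continuity, $\gamma^{\gamma'(a)}(t)=t\gamma'(a)$ for each $t$.
\hfill$\blacksquare$

\begin{claim}\label{cl:root}
Let $\varphi$ be scale invariant and satisfy the zero-worth property, and suppose that $\emptyset\ne K\ne A$. Then there are distinct $p,q\in A$ such that, for each $\varepsilon>0$ and $z=p+\varepsilon(q-p)$,
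\[
\sup_{0\le\alpha<\beta\le1}\bigl\|m([z,1];\alpha,\beta)-m([p,1];\alpha,\beta)\bigr\|\ \ge\ \sqrt{2\varepsilon}\,\|q-p\|.
\]
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:root}.}
Choose $q\in A\setminus K$, and let $p$ be a point of $K$ nearest to $q$. Then $m([p,1];\alpha,\beta)=p$ for all $\alpha<\beta$. Let $L$ be the supremum in the claim. We may assume that it is finite. Write $\gamma=\gamma^z$. The map $t\mapsto\gamma(t)-tp$ is $L$-Lipschitz on $[0,1]$. So $\gamma$ is absolutely continuous there, and $\|\gamma'(t)-p\|\le L$ for almost every $t\in[0,1]$.

By Claim~\ref{cl:tangent} and the choice of $p$, we have $\|\gamma'(t)-q\|^2\ge\|p-q\|^2$ wherever the derivative exists. Expanding the square gives
\[
\|\gamma'(t)-p\|^2\ge2\langle\gamma'(t)-p,\,q-p\rangle.
\]
By the zero-worth property, $\int_0^1\gamma'(t)\,dt=\gamma(1)-\gamma(0)=z$. Therefore
\[
L^2\ge\int_0^1\|\gamma'(t)-p\|^2dt\ge2\langle z-p,\,q-p\rangle=2\varepsilon\|q-p\|^2.
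\]
\hfill$\blacksquare$

\begin{claim}\label{cl:smooth}
If $\varphi$ is scale invariant and continuously differentiable, then every path is affine.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:smooth}.}
The maps $\Phi(z):=\gamma^z(2)-\gamma^z(1)$ and $\Psi(z):=-2\gamma^z(-1/2)$ are continuously differentiable on $A$. Fix a path $\gamma$. By \eqref{eq:zoom},
\[
\Phi(M(a,h))=M(a+h,h),\qquad\Psi(M(a,2h))=M(a-h,h).
\]
Put $z_j=M(a+jh,h)$ for $j=0,1,2,3$. Since $M(a+jh,2h)=(z_j+z_{j+1})/2$, we obtain
\begin{align}
z_3-z_1&=2\Phi\Bigl(\frac{z_0+z_1}2\Bigr)-\Phi(z_0)-\Phi(z_1),\label{eq:Phi}\\
z_1-z_0&=\Psi\Bigl(\frac{z_2+z_3}2\Bigr)-\Psi\Bigl(\frac{z_1+z_2}2\Bigr).\label{eq:Psi}
\end{align}
Let $a$ range over a bounded interval $J$, and let $h\le1$. Because $\gamma$ is continuously differentiable, all the $z_j$ lie in a fixed compact convex set $B\subseteq A$, and $\|z_1-z_0\|\to0$ as $h\downarrow0$, uniformly in $a$. Let $C$ be a Lipschitz constant of $\Psi$ on $B$, and let $\omega$ be the modulus of continuity of $D\Phi$ on $B$. By \eqref{eq:Psi} and then \eqref{eq:Phi},
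\[
\|z_1-z_0\|\le C\|z_3-z_1\|\le C\,\omega(\|z_1-z_0\|)\,\|z_1-z_0\|.
\]
Hence there is $h_0>0$ such that $z_1=z_0$ for all $a\in J$ and $h<h_0$. That is, $\gamma(a+2h)-2\gamma(a+h)+\gamma(a)=0$. Since $\gamma$ is continuous and $J$ is arbitrary, $\gamma$ is locally affine, and so affine.
\hfill$\blacksquare$

\begin{claim}\label{cl:sign}
If $\varphi$ is sign symmetric, then every path is affine.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:sign}.}
This is the midpoint argument familiar from self-duality \citep{young1988}. Under sign symmetry, the proof of Lemma~\ref{lem:paths}(c) applies with $h=-1$. So for a path $\gamma$ and $a<b$, both $t\mapsto\gamma(a+t)-\gamma(a)$ and $t\mapsto\gamma(b)-\gamma(b-t)$ are paths. They agree at $t=b-a$, and hence everywhere. At $t=(b-a)/2$, we get $2\gamma((a+b)/2)=\gamma(a)+\gamma(b)$. By continuity, $\gamma$ is affine.
\hfill$\blacksquare$

\begin{claim}\label{cl:two}
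If $n=2$ and $\varphi$ is scale invariant, then every path is affine.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:two}.}
Fix a path $\gamma$. Suppose first that $M(a,h)=M(a+h,h)$ for some $a$ and $h>0$, and put $f=\gamma(a+\cdot)-\gamma(a)$. The paths $f$ and $f(h+\cdot)-f(h)$ agree at $h$, so they coincide. Thus $f(u+h)-f(u)=f(h)$ for each $u$. This says that each path $f(u+\cdot)-f(u)$ agrees with $f$ at $h$, and hence equals $f$. So $f$ is additive and continuous, and $\gamma$ is affine.

Otherwise, since $\gamma_2(t)=t-\gamma_1(t)$, the second difference $\gamma_1(a+2h)-2\gamma_1(a+h)+\gamma_1(a)$ never vanishes for $h>0$. It therefore has a constant sign, so $\gamma_1$ is convex or concave. Choose a point $a$ at which it is differentiable. Then $\gamma'(a)$ lies between $M(a-1,1)$ and $M(a,1)$ on the line $A$. By the intermediate value theorem, $\gamma'(a)=M(b,1)$ for some $b$. By Claim~\ref{cl:tangent}, $M(b,1)\in K$, and \eqref{eq:zoom} shows that $\gamma$ is affine.
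\hfill$\blacksquare$

\medskip
We now complete the proof. By Theorem~\ref{thm:dichotomy}, we may assume the zero-worth property. Equal treatment of equals and efficiency give $e\in K$. Under (ii), Claim~\ref{cl:root} implies $K=A$, because the distance between its games $[z,1]$ and $[p,1]$ is a constant multiple of $\varepsilon$. Under each of the other hypotheses, every path is affine by Claims~\ref{cl:smooth}--\ref{cl:two} and vanishes at $0$, so again $K=A$. Thus
\begin{equation}\label{eq:gch}
\varphi(v^t)=t\varphi(v^1)\qquad\text{for each }v\in\mathcal V\text{ and }t\in\mathbb R.
\end{equation}
At $t=\sigma(v)$, the strong inessential-game property gives $\varphi(v^1)=c(v)/\sigma(v)$. Hence $\varphi=P$.
\end{proof}

The strong inessential-game property was used only to identify the two values at the end. Without it, an admissible solution satisfying equal treatment of equals and one of (ii)--(iv) satisfies either equal increments or \eqref{eq:gch}. The latter is the \emph{grand-coalition homogeneity} of \citet{fknt2025}. This version also covers solutions that use the worths of intermediate coalitions.

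The following examples show the role of the axioms. The solution $\varphi(v)=c(v)$ meets (ii)--(iv) and every hypothesis of the theorem except efficiency; composition up holds vacuously. Dividing the surplus in fixed unequal shares does so except for equal treatment of equals. For $n\ge3$, the Shapley value does so except for the strong inessential-game property.

For the other axioms, write $\sigma=\sigma(v)$ and consider
\[
\varphi(v^t)=te+\lambda(\sigma,t)\bigl(c(v)-\sigma e\bigr),
\]
where $\lambda$ is smooth and $\lambda(\sigma,\sigma)=1$. Such a solution is efficient, anonymous, smooth, and $1$-stable, and it satisfies the strong inessential-game property. Composition down and composition up reduce, respectively, to
\[
\lambda(\sigma,t)=\lambda(\sigma,\alpha)\lambda(\alpha,t),\qquad
1-\lambda(\sigma,t)=\bigl(1-\lambda(\sigma,\alpha)\bigr)\bigl(1-\lambda(\sigma-\alpha,t-\alpha)\bigr).
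\]
The choice $\lambda=(t/\sigma)^3$ satisfies only the first equation, and $\lambda=1-(1-t/\sigma)^3$ satisfies only the second. Both are scale invariant and sign symmetric. The choice $\lambda=(\exp t-1)/(\exp\sigma-1)$ satisfies both equations, so scale invariance cannot be removed from (ii) or (iii).

\subsection{Sharpness of the Exponent}

We next show that, with three or more players, the exponent in Theorem~\ref{thm:main}(ii) cannot be lowered to $1/2$.

\begin{theorem}\label{thm:cubic}
Let $n\ge3$, and let $\bar v\in\mathcal V$ have pairwise distinct stand-alone worths. There is an admissible, \emph{anonymous}, \emph{scale-invariant}, and \emph{$1/2$-stable} solution $\varphi$ satisfying the \emph{strong inessential-game property} such that $t\mapsto\varphi(\bar v^t)$ is a polynomial of degree three. As $\bar v$ varies, we obtain infinitely many solutions.
\end{theorem}

The construction uses a property of the parabola $\xi\mapsto(\xi,\xi^2)$: each point above it is its average over exactly one interval. We let the marginal shares move along a parabola, so that payoffs move along a twisted cubic. The averaging property then gives the uniqueness required in Lemma~\ref{lem:converse}.

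\begin{proof}
Put $\bar z=c(\bar v)/\sigma(\bar v)$, $b=(\bar z-e)/2\in H$, and $\delta=\min_{i\ne j}|b_i-b_j|>0$. Since $n\ge3$, there is a unit vector $d\in H$ orthogonal to $b$. Let $W$ be the orthogonal complement of $b$ and $d$ in $H$. Each $z\in A$ can be written uniquely as
\[
z=e+\delta(xd+u)+yb,\qquad x,y\in\mathbb R,\ u\in W.
\]
Define $\rho(z):=y-1-x^2-\|u\|^2$ and $Q:=\{z\in A:\rho(z)>0\}$. Note that $\rho(\bar z)=1$ and $\rho(e)=-1$.

Let $z\in Q$ and $\ell=\|xd+u\|$. If $b_i>b_j$, then
\[
z_i-z_j\ge\delta(1+\ell^2)-\sqrt2\,\delta\ell>0.
\]
So the coordinates of each point of $Q$ are strictly ordered in the same way as those of $b$. Consequently, the images $\pi Q$ of $Q$ under the permutations $\pi$ of coordinates are pairwise disjoint.

For $u\in W$, $\xi\in\mathbb R$, and $\kappa>0$, define
\[
g_u(\xi):=e+\delta(\xi d+u)+(1+\xi^2+\|u\|^2)b,\qquad
f_{u,\xi,\kappa}(t):=\int_0^tg_u(\xi+\kappa\tau)\,d\tau.
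\]
Let $\Gamma$ consist of all curves $\pi f_{u,\xi,\kappa}$ and all lines $t\mapsto tz$ with $z\in A\setminus\bigcup_\pi\pi Q$.

\begin{claim}\label{cl:family}
The family $\Gamma$ satisfies all the hypotheses of Lemma~\ref{lem:converse}.
\end{claim}

\noindent\emph{Proof of Claim~\ref{cl:family}.}
Since $g_u$ takes values in $A$, we have $s(f_{u,\xi,\kappa}(t))=t$. The operations in Lemma~\ref{lem:paths}(b) and (c) fix the lines and commute with permutations. They send $f_{u,\xi,\kappa}$ to $f_{u,\xi+\kappa a,\kappa}$ and $f_{u,\xi,\kappa h}$, respectively.

Fix $t\ne0$, of either sign. The point $f_{u,\xi,\kappa}(t)/t$ has $W$-coordinate $u$ and satisfies
\begin{equation}\label{eq:average}
x=\xi+\frac{\kappa t}2,\qquad\rho=\frac{\kappa^2t^2}{12}.
\end{equation}
So $(u,\xi,\kappa)\mapsto f_{u,\xi,\kappa}(t)/t$ is a bijection from $W\times\mathbb R\times(0,\infty)$ onto $Q$. As the sets $\pi Q$ are disjoint, each $c$ with $s(c)=t$ lies on exactly one member of $\Gamma$.
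\hfill$\blacksquare$

\medskip
Let $\varphi$ be the solution generated by $\Gamma$. It is anonymous because $\Gamma$ is invariant under permutations. It remains to check continuity, stability, and the degree.

Fix $v\in\mathcal V$, and write $\sigma=\sigma(v)$ and $z=c(v)/\sigma$. If $z\in Q$, then by \eqref{eq:average} the curve through $c(v)$ has $\kappa=\sqrt{12\rho(z)}/|\sigma|$ and $\xi=x-\kappa\sigma/2$. Its derivative at $t$ is $g_u(x+\kappa(t-\sigma/2))=z+G(z,\sigma,t)$, where
\[
G(z,\sigma,t):=\kappa\Bigl(t-\frac\sigma2\Bigr)(\delta d+2xb)+\kappa^2\Bigl(\Bigl(t-\frac\sigma2\Bigr)^2-\frac{\sigma^2}{12}\Bigr)b.
\]
Extend $G$ to all $z\in A$ by setting $\kappa=\sqrt{12\max\{\rho(z),0\}}/|\sigma|$. Then $G$ vanishes for $z\notin Q$, and so, for every $v\in\mathcal V$,
\begin{equation}\label{eq:marginal}
\frac{\partial}{\partial t}\varphi(v^t)=z+\sum_\pi\pi G(\pi^{-1}z,\sigma,t).
\end{equation}
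The function $\kappa$ is the square root of a nonnegative locally Lipschitz function of $(z,\sigma)$, and all other terms are smooth. Hence \eqref{eq:marginal} is locally H\"older continuous in $v$ with exponent $1/2$, uniformly for bounded $t$. Averaging over $[\alpha,\beta]$ proves $1/2$-stability. Integrating from $0$ to $v(N)$ and using $\varphi(v^0)=0$ shows that $\varphi$ itself is locally H\"older continuous with exponent $1/2$.

For $\bar v$ we have $\kappa>0$, so its path has degree three. Finally, since $\rho(e)<0$, each solution constructed here agrees with $P$ when $c(v)/\sigma(v)$ is near $e$. Given finitely many of them, we obtain a new one by taking $\bar z$ close enough to $e$.
\end{proof}

\subsection{Comparison with Bankruptcy Problems}

A bankruptcy rule $R$ assigns to each $c\in\mathbb R^N_+$ and $E\in[0,s(c)]$ a vector with $0\le R(c,E)\le c$ and $s(R(c,E))=E$. Here composition up and composition down require that, for $0\le E\le E'\le s(c)$,
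\[
R(c,E')=R(c,E)+R(c-R(c,E),E'-E),\qquad R(c,E)=R(R(c,E'),E).
\]
Scale invariance means $R(\lambda c,\lambda E)=\lambda R(c,E)$ for $\lambda>0$. Let $\Delta:=A\cap\mathbb R^N_+$. The next axiom is the counterpart of stability with no rate imposed.

\medskip\noindent\textbf{Share Continuity}: The maps $z\mapsto(R(z,\beta)-R(z,\alpha))/(\beta-\alpha)$, for $0\le\alpha<\beta\le1$, are equicontinuous on $\Delta$.

\begin{theorem}\label{thm:bank}
A bankruptcy rule satisfies \emph{composition up}, \emph{composition down}, \emph{scale invariance}, and \emph{share continuity} if and only if it is the proportional rule.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ The first three axioms are immediate, and every map in the last one is the identity.

$(\Rightarrow)$ For $z\in\Delta$ and $0\le a<a+h\le1$, put $M_z(a,h)=(R(z,a+h)-R(z,a))/h$. By composition up, $R(z,\cdot)$ is nondecreasing, so $M_z(a,h)\in\Delta$. For $t\in[0,1]$, composition up, composition down, and scale invariance give, in turn,
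\begin{equation}\label{eq:bank}
R(z,a+ht)-R(z,a)=R(z-R(z,a),ht)=R(hM_z(a,h),ht)=hR(M_z(a,h),t).
\end{equation}
Monotone functions are differentiable almost everywhere. So there is $a\in(0,1)$ at which $R(z,\cdot)$ is differentiable for every $z$ in a countable dense subset of $\Delta$. By equicontinuity, $g(z):=\lim_{h\downarrow0}M_z(a,h)$ exists for every $z\in\Delta$, and $g:\Delta\to\Delta$ is continuous. Share continuity with $\alpha=0$ shows that $R(\cdot,t)$ is continuous on $\Delta$. Dividing \eqref{eq:bank} by $h$ and letting $h\downarrow0$, we get $R(g(z),t)=tg(z)$.

If $z_i=0$, then $g_i(z)=0$. So $g$ maps each face of $\Delta$ into itself, and its restriction to the boundary is homotopic to the identity there. By the no-retraction theorem, $g$ is onto. Hence $R(p,t)=tp$ for each $p\in\Delta$, and scale invariance completes the proof.
\end{proof}

The last step uses the compactness of $\Delta$. On $\mathcal V$, the normalized stand-alone vectors fill the whole hyperplane $A$, which leaves room for the unbounded region $Q$ of Theorem~\ref{thm:cubic}.

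\section{Solutions without Equal Treatment}\label{sec:asymmetric}

We return to TU-games. Call a continuously differentiable map $r:A\to A$ a \emph{flat retraction} if $r\circ r=r$ and each nonempty fiber $r^{-1}(b)$ is an affine subspace.

\begin{theorem}\label{thm:fiber}
A solution $\varphi$ is admissible, \emph{scale invariant}, and continuously differentiable, and satisfies the \emph{strong inessential-game property}, if and only if there is a flat retraction $r$ such that, for each $v\in\mathcal V$,
\begin{equation}\label{eq:fiber}
\varphi(v)=c(v)+\bigl(v(N)-\sigma(v)\bigr)\,r\!\left(\frac{c(v)}{\sigma(v)}\right).
\end{equation}
\end{theorem}

\begin{proof}
$(\Leftarrow)$ For $b\in r(A)$, the set $L_b:=r^{-1}(b)-b$ is a linear subspace of $H$. Consider the lines $t\mapsto x+tb$ with $b\in r(A)$ and $x\in L_b$. A point $c$ with $s(c)\ne0$ lies on exactly one of them, given by $b=r(c/s(c))$ and $x=c-s(c)b$. The operations in Lemma~\ref{lem:paths}(b) and (c) replace $x$ by $0$ and by $x/h$. So Lemma~\ref{lem:converse} applies. It yields the solution \eqref{eq:fiber}, which is continuously differentiable.

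\medskip\noindent
$(\Rightarrow)$ By Claim~\ref{cl:smooth}, which does not use equal treatment, every path is affine. Let $r(z):=\gamma^z(1)-\gamma^z(0)$ be the slope of $\gamma^z$. This map is continuously differentiable. If $r(z)=b$, then $\gamma^z(t)=z-b+tb$. By Lemma~\ref{lem:paths}(b) and (c), $t\mapsto\lambda(z-b)+tb$ is a path for each $\lambda\ge0$. Hence
\begin{equation}\label{eq:cone}
r(z)=b\quad\Rightarrow\quad r(b+\lambda(z-b))=b\ \text{ for each }\lambda\ge0.
\end{equation}
In particular, $r\circ r=r$. Fix $b\in r(A)$, and let $\Pi:=Dr(b):H\to H$. By the chain rule, $\Pi^2=\Pi$. Differentiating \eqref{eq:cone} at $\lambda=0$ gives $r^{-1}(b)\subseteq b+\ker\Pi$.

For the reverse inclusion, consider the map $(x,u)\mapsto\Pi(r(b+x+u)-b)$ from $\ker\Pi\times\operatorname{im}\Pi$ to $\operatorname{im}\Pi$. Its derivative in $u$ at the origin is the identity. By the implicit function theorem, for small $x\in\ker\Pi$ there is $u(x)\in\operatorname{im}\Pi$, tending to $0$ with $x$, such that $b':=r(b+x+u(x))$ satisfies $\Pi(b'-b)=0$. Then
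\[
b'-b=r(b')-r(b)=\Pi(b'-b)+o(\|b'-b\|)=o(\|b'-b\|),
\]
so $b'=b$ for small $x$. The first inclusion now gives $x+u(x)\in\ker\Pi$, and hence $u(x)=0$. Thus $r(b+x)=b$ for all small $x\in\ker\Pi$, and by \eqref{eq:cone} for all $x\in\ker\Pi$. So $r$ is a flat retraction.

Finally, let $t\mapsto x+tb$ be the path of a game $v$. Then $r(b+x)=b=r(b)$. By the strong inessential-game property, $c(v)/\sigma(v)=b+x/\sigma(v)$, which lies in the same affine fiber. So $b=r(c(v)/\sigma(v))$, and \eqref{eq:fiber} follows.
\end{proof}

The identity gives $P$, and a constant $r$ divides the surplus in fixed shares. Between these extremes, the fibers need not be parallel. For $n=4$, identify $A$ affinely with $\mathbb C\times\mathbb R$ and put
\[
r(\zeta,y)=\Bigl(\frac{\zeta}{1+\mathrm iy},\,0\Bigr).
\]
The fibers are pairwise skew lines. They form the affine Hopf fibration of $\mathbb R^3$; see \citet{ot2013}. By Theorem~\ref{thm:main}, equal treatment of equals excludes every flat retraction other than the identity and the constant $e$.

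\section{Conclusion}\label{sec:conclusion}

We have studied the joint force of the two composition axioms when the reference worth is unrestricted. Consider the efficient, continuous, scale-invariant solutions that satisfy both axioms, treat equals equally, and satisfy the strong inessential-game property. Stability with any exponent above $1/2$ leaves only the proportional division value and the CIS value among them. With three or more players, stability with exponent $1/2$ leaves infinitely many.

Our threshold concerns the shares of revisions. For the regularity of the payoffs themselves, we have shown that continuous differentiability suffices for the characterization and that, for $n\ge3$, local H\"older continuity with exponent $1/2$ does not. We do not know whether local Lipschitz continuity of the payoffs suffices.

\end{document}
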